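\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Sharp Small-Time Asymptotics of Generative Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion model driven by the exact score generates a family of laws $v(t)$ that approaches a limit $v_0^*$ as the noise level $t$ vanishes. Liu and Zuazua proved the bound $W_2(v(t),v_0^*)\leq C_T\sqrt t$ for compactly supported data and for positive terminal densities with finite entropy and second moment. Their constant grows with the initialization error.

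For stochastic generation with any noise parameter $\epsilon>0$, we remove every assumption except the second moment of the terminal law, and we identify the asymptotic profile of $v(t)$: it is the heat flow $G_t*v_0^*$ of its own limit, up to $o(\sqrt t)$. This gives the optimal asymptotic constant $\sqrt{2d}$ and, for $k$-rectifiable data, the exact limit $W_2(v(t),v_0^*)/\sqrt t\to\sqrt{2(d-k)}$. We also determine the order of the remainder. It is $t^{(1+\epsilon)/2}$ for $\epsilon\leq1$. It is $t$ for every $\epsilon>1$, under an exponential moment condition satisfied by all Gaussian initializations. Both orders are optimal and hold for an arbitrary data measure. The range $\epsilon>1$, where the Li--Yau inequality gives no curvature bound, is treated by a multiscale Harnack inequality and a weighted Bochner estimate whose constants do not depend on the data.
\end{abstract}
\maketitle

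\section{Introduction}

Diffusion models \cite{ho,song} produce samples by undoing a noising process. The data distribution is smoothed by Gaussian noise, and the logarithmic gradient of the smoothed density, called the score, steers a backward evolution \cite{anderson}. When the data lie on a lower-dimensional or finite set, the score blows up at the end of this evolution. The sampler is therefore stopped at a small positive time. It is also started from a convenient law, which is not the true noised distribution.

It is natural to ask what such a sampler has produced when it is stopped, and how much of the answer depends on the initialization. We show that, to leading order, a stochastic sampler remembers its initialization only through the weights that it assigns to the data. Around the reweighted data, its law is the usual Gaussian smoothing. We also find the order of the error in this description.

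\subsection{Formulation of the problem}
We use the setting and notation of \cite{LZ}. The set of probability measures on $\R^d$ is $\cP(\R^d)$, the subset with finite $p$-th moment is $\cP_p(\R^d)$, and $W_p$ is the $p$-Wasserstein distance.

\medskip
\noindent\textit{Forward process.}
For a data measure $u_0\in\cP(\R^d)$ and $t>0$, set
\[
 G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)},\qquad u(t)=G_t*u_0,\qquad s=\nabla\log u .
\]
No assumption is made on $u_0$. We fix a radius $R$ such that $u_0(\{|x|\leq R\})\geq1/2$.

\medskip
\noindent\textit{Backward process.}
Given $T>0$, $\epsilon\geq0$ and a terminal law $v_T\in\cP(\R^d)$, the sampler is
\begin{equation}\label{eq:SDE}
 X_t=X_T+(1+\epsilon)\int_t^Ts(X_r,r)\,dr+\sqrt{2\epsilon}\,B_{T-t},\qquad 0<t\leq T,
\end{equation}
where $X_T\sim v_T$ and $B$ is an independent Brownian motion. The laws $v(t)$ of $X_t$ solve the backward Fokker--Planck equation
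\begin{equation}\label{eq:FP}
 \partial_tv+\epsilon\Delta v-(1+\epsilon)\dv(sv)=0,\qquad v(T)=v_T .
\end{equation}
The value $\epsilon=0$ gives the probability flow ODE, and $\epsilon=1$ gives the classical reverse diffusion.

\subsection{Main results}
Our starting point is \cite[Thm.~3.1]{LZ}. That theorem assumes that $u_0$ has compact support and that $v_T\in\cP_2(\R^d)$ has a positive density with $\int v_T|\log v_T|<\infty$. It provides a limit $v_0^*\ll u_0$ such that
\begin{equation}\label{eq:LZ}
 W_2(v(t),v_0^*)\leq C_T\sqrt t,\qquad C_T=2\sqrt{2K_T+d\log2}+\sqrt{\epsilon K_T},
\end{equation}
where $K_T=\KL(v_T\|u(T))$ is the relative entropy. If $|\log v_T|$ grows at most polynomially, it also gives $u_0\ll v_0^*$. We strengthen it in three ways for $\epsilon>0$.

\begin{itemize}
\setlength{\itemsep}{0.6em}
\item \textbf{Gaussian profile (Theorem~\ref{thm:main}(i)--(ii)).}
For arbitrary $u_0$ and $v_T$, the limit exists and is equivalent to $u_0$. If $v_T\in\cP_2(\R^d)$, then
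\[
 W_2(v(t),G_t*v_0^*)=o(\sqrt t),\qquad\text{hence}\qquad W_2(v(t),v_0^*)\leq\sqrt{2dt}+o(\sqrt t).
\]
The constant is optimal and the moment condition is necessary.

\item \textbf{Optimal remainder (Theorem~\ref{thm:main}(iii)--(iv)).}
For arbitrary $u_0$,
\[
 W_2(v(t),G_t*v_0^*)\leq C\,t^{(1+\min\{\epsilon,1\})/2}.
\]
For $\epsilon\leq1$ a second moment of $v_T$ suffices, and the analogous bound holds in every $W_p$. For $\epsilon>1$ we assume an exponential moment. The exponent is optimal for every $\epsilon$, and $C$ depends on the data only through $R$.

\item \textbf{Exact constant (Theorem~\ref{thm:rect}).}
If $u_0$ is rectifiable, with a local dimension $k(x)$ that may vary, and $v_T\in\cP_2(\R^d)$, then
\[
 \lim_{t\to0^+}\frac{W_2(v(t),v_0^*)^2}{2t}=\int_{\R^d}(d-k(x))\,dv_0^*(x).
\]
\end{itemize}

The main difficulty is the linear remainder for $\epsilon>1$, which rests on Theorem~\ref{thm:grad}(ii). For $\epsilon=0$, we find the best constant in \eqref{eq:LZ} and show that the entropy assumption cannot be dropped (Proposition~\ref{prop:ode}).

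\subsection{Related work and our contribution}\leavevmode

\medskip
\noindent\textit{Convergence at the endpoint.}
Pidstrigach \cite{pid} observed that equivalent terminal laws yield equivalent endpoint laws for the reverse diffusion. Theorem~\ref{thm:main}(i) follows quickly from his argument, parabolic positivity and the finite-length estimate of \cite{LZ}. The substance of our theorem lies in its other three parts.

Alieva, Iyer, Novikov and Ryzhik \cite{AINR} allow any initialization, and a relative score error, when $\epsilon\geq1$ and the data have a nondegenerate density on a compact $C^2$ manifold. They bound the distance to the manifold almost surely by $\mathcal O(\sqrt{t|\log t|})$. Pathwise estimates are also available for empirical data with score errors \cite{liao} and for the deterministic flow \cite{wan}. These results concern trajectories. For the distance between $v(t)$ and its own limit with general data, the best earlier bound known to us is \eqref{eq:LZ}.

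\medskip
\noindent\textit{The role of the noise parameter.}
The relative entropy of $v(t)$ with respect to $u(t)$ is dissipated at the rate $\epsilon\int v|\nabla\log(v/u)|^2$; see \cite{LZ,SRV}. In \cite{SRV}, this rate is bounded from below by a logarithmic Sobolev inequality. We need an upper bound near $t=0$, without any functional inequality for the data. When $\epsilon=1$, the ratio $v/u$ solves a backward heat equation, and the Gaussian profile can be read from the bridge formula in \cite[App.~C]{LZ}. When $\epsilon<1$, the Li--Yau inequality \cite{LY} acts as a curvature bound, and we adapt the gradient estimate of Hamilton \cite{hamilton} by the Bakry--\'Emery method \cite{BGL}. When $\epsilon>1$, the sign is reversed and this method fails.

\medskip
\noindent\textit{Origin of the tools.}
Our Harnack inequality uses Fleming's logarithmic transformation \cite{fleming} and a coupling by an added drift, as in \cite{ATW}. The Li--Yau inequality is applied along stochastic paths, as it is in \cite{AINR}. The additional step is to average the coupling cost over many dyadic scales, which makes it small. The energy estimates combine Davies' exponential weights \cite{davies} with a gain of integrability in the spirit of Meyers \cite{meyers}. For Bochner's formula along the heat flow of a measure, see \cite{KP}. The passage from backward to forward drifts goes back to Nelson \cite{nelson}. Finally, the link between dimension and the Fisher information of a smoothed measure is familiar from \cite{WV}, and expansions for data on smooth sets are given in \cite{BD}. We prove the version that we need for rectifiable measures.

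\subsection{Organization}
Section~\ref{sec:ratio} sets up the dynamics for arbitrary data and states the gradient estimates. Section~\ref{sec:asym} contains the endpoint theorems and the examples showing their sharpness. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{app} supplies the growth and localization arguments.

\section{Well-posedness and gradient estimates for the density ratio}\label{sec:ratio}

\subsection{The generative process for arbitrary data}
The score of any probability measure is smooth and grows at most linearly at positive times (Lemma~\ref{lem:heat}). Compact support is thus not needed to define the dynamics.

\begin{prop}[Well-posedness and smoothing]\label{prop:wp}
Let $u_0,v_T\in\cP(\R^d)$ and $\epsilon\geq0$.
\begin{enumerate}
\item[\emph{(i)}] Equation \eqref{eq:SDE} has a unique strong solution on $(0,T]$. If $v_T=u(T)$, then $v(t)=u(t)$ for all $t$, and $X_t$ converges almost surely as $t\to0^+$ to a random variable with law $u_0$.
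\item[\emph{(ii)}] If $\epsilon>0$, then $v$ has a smooth positive density on $\R^d\times(0,T)$. Moreover, for some $C_0=C_0(d,\epsilon,T,R)>0$,
\begin{equation}\label{eq:smoothing}
 v(x,2T/3)\leq e^{C_0(1+|x|^2)}\,u(x,2T/3),\qquad x\in\R^d .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Section~\ref{sec:pf-heat}.
\end{proof}

\subsection{Gradient estimates up to the singular time}
Let $\epsilon>0$. Since $u$ and $v$ both satisfy the differential equation in \eqref{eq:FP}, the ratio $h=v/u$ solves
\begin{equation}\label{eq:A}
 \cA h=0,\qquad \cA:=\partial_t+\epsilon\Delta+(\epsilon-1)\langle s,\nabla\,\cdot\,\rangle .
\end{equation}
By parabolic scaling, we may work on a fixed time interval. A \emph{bounded solution} is a bounded smooth function $g$ on $\R^d\times(0,2)$ with $\cA g=0$. Its mass $\int gu\,dx$ does not depend on time (Lemma~\ref{lem:bounded}).

\begin{thm}[Gradient estimates]\label{thm:grad}
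Let $u_0\in\cP(\R^d)$ and let $g$ be a bounded solution.
\begin{enumerate}
\item[\emph{(i)}] If $0<\epsilon\leq1$ and $0<g\leq M$, then
\begin{equation}\label{eq:hamilton}
 |\nabla\log g(x,t)|^2\leq\frac{t^{\epsilon-1}}{1-t^\epsilon}\log\frac M{g(x,t)},\qquad x\in\R^d,\quad 0<t<1 .
\end{equation}
\item[\emph{(ii)}] If $\epsilon>1$ and $1\leq g\leq e^K$ with $K\geq1$, then for $\theta\in\{0,1\}$,
\begin{equation}\label{eq:key}
 \frac1t\int_0^t\!\int_{\R^d}g^\theta|\nabla\log g|^2u\,dx\,dr\leq e^{C\sqrt K}\int_{\R^d}g^\theta u\,dx,\qquad 0<t\leq1,
\end{equation}
where $C$ depends only on $d$ and $\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
See Sections~\ref{sec:pf-harnack}--\ref{sec:pf-grad}.
\end{proof}

\begin{rem}[The dependence on $K$]
An unweighted Bochner identity gives \eqref{eq:key} with $e^{CK}$ in place of $e^{C\sqrt K}$. This is not sufficient, because $v/u$ is in general bounded neither above nor away from zero. Subexponential growth in $K$ allows us to sum the contributions of all its level sets.
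\end{rem}

\section{Small-time asymptotics of the generated laws}\label{sec:asym}

\subsection{Endpoint convergence and the Gaussian profile}
Write $M_p=\int(1+|y|^p)\,dv_T(y)$.

\begin{thm}[Gaussian profile with optimal remainder]\label{thm:main}
Let $T>0$, $\epsilon>0$ and $u_0,v_T\in\cP(\R^d)$.
\begin{enumerate}
\item[\emph{(i)}] Almost surely, $X_t$ has a limit as $t\to0^+$. Its law $v_0^*$ satisfies $v_0^*\ll u_0$ and $u_0\ll v_0^*$. In particular, the two measures have the same support.
\item[\emph{(ii)}] If $v_T\in\cP_2(\R^d)$, then $W_2(v(t),v_0^*)\leq C\sqrt{M_2\,t}$ on $(0,T]$, and
\begin{equation}\label{eq:profile}
 \lim_{t\to0^+}\frac{W_2(v(t),G_t*v_0^*)}{\sqrt t}=0,\qquad
 \limsup_{t\to0^+}\frac{W_2(v(t),v_0^*)}{\sqrt t}\leq\sqrt{2d}.
\end{equation}
\item[\emph{(iii)}] If $\epsilon\leq1$, $1\leq p<\infty$ and $v_T\in\cP_p(\R^d)$, then
\begin{equation}\label{eq:rate-small}
 W_p(v(t),G_t*v_0^*)\leq CM_p^{1/p}\,t^{(1+\epsilon)/2},\qquad 0<t\leq T .
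\end{equation}
\item[\emph{(iv)}] If $\epsilon>1$, then
\begin{equation}\label{eq:rate-large}
 W_2(v(t),G_t*v_0^*)\leq C\Big(\int_{\R^d}e^{C|y|}\,dv_T(y)\Big)^{1/2}\,t,\qquad 0<t\leq T .
\end{equation}
\end{enumerate}
The constant $C$ depends only on $d,\epsilon,T,R$ and, in \emph{(iii)}, on $p$.
\end{thm}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

In particular, for every data measure and every Gaussian or compactly supported terminal law,
\[
 W_2(v(t),v_0^*)\leq\sqrt{2dt}+\mathcal O\big(t^{(1+\min\{\epsilon,1\})/2}\big).
\]
The leading constant is smaller than $C_T$ in \eqref{eq:LZ} even when $K_T=0$.

\begin{rem}[Sharpness of the estimates]\label{rem:sharp}
Take $a\geq0$, $y\neq0$, $u_0=G_a$ and $v_T=G_{T+a}(\cdot-y)$, with the convention $G_0=\delta_0$. Then $s(x,t)=-x/(2(t+a))$, and
\[
 v(t)=G_{t+a}(\cdot-y_t),\qquad y_t=\Big(\frac{t+a}{T+a}\Big)^{(1+\epsilon)/2}y,\qquad
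 W_p(v(t),G_t*v_0^*)=|y_t-y_0| .
\]
For $a=0$, this distance is a positive multiple of $t^{(1+\epsilon)/2}$, and $W_2(v(t),v_0^*)/\sqrt t\to\sqrt{2d}$. For $a>0$, it is asymptotic to a positive multiple of $t$. Thus the constant in \eqref{eq:profile} and the exponents in \eqref{eq:rate-small}--\eqref{eq:rate-large} are attained by fixed pairs $(u_0,v_T)$.

The hypothesis of (ii) is also necessary. If $u_0$ has compact support and $v_T\notin\cP_2(\R^d)$, then \eqref{eq:gronwall} below shows that $v(t)\notin\cP_2(\R^d)$. Hence $W_2(v(t),v_0^*)=\infty$ for every $t>0$.
\end{rem}

\begin{rem}[Early stopping]\label{rem:KL}
The proof also gives
\[
 \KL(v(t)\|G_t*v_0^*)=\mathcal O\big(t^{\min\{\epsilon,1\}}\big),\qquad t\to0^+,
\]
under the hypotheses of (iii) with $p=2$, or when the integral in (iv) is finite. For empirical data, $G_t*v_0^*$ is a weighted Gaussian kernel density estimator. An exact-score stochastic sampler stopped at a small time is therefore close to such an estimator in total variation. The initialization and the value of $\epsilon$ affect only its weights.
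\end{rem}

\subsection{The exact constant for rectifiable data}
We call $\mu\in\cP(\R^d)$ \emph{rectifiable} if it is concentrated on a countable disjoint union of Borel sets $E_i$ with the following property. Each $E_i$ lies in an embedded $C^1$ submanifold of dimension $k_i\in\{0,\dots,d\}$, and $\mu|_{E_i}$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^{k_i}$ on that submanifold. We set $k(x)=k_i$ on $E_i$. This class contains discrete measures, densities on manifolds or on $\R^d$, and their countable mixtures.

\begin{thm}[Exact Wasserstein asymptotics]\label{thm:rect}
Let $\epsilon>0$, let $u_0$ be rectifiable, and let $v_T\in\cP_2(\R^d)$. Then
\[
 \lim_{t\to0^+}\frac{W_2(v(t),v_0^*)^2}{2t}=\int_{\R^d}(d-k(x))\,dv_0^*(x).
\]
If $k$ is constant, the limit is $d-k$, independently of $\epsilon$, $T$ and $v_T$.
\end{thm}
\begin{proof}
See Section~\ref{sec:pf-rect}.
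\end{proof}

Since $v_0^*$ is equivalent to $u_0$, the order $\sqrt t$ is exact for rectifiable data if and only if $u_0$ is not absolutely continuous with respect to Lebesgue measure.

\subsection{The deterministic case \texorpdfstring{$\epsilon=0$}{epsilon=0}}
Without noise, the initialization affects the leading term. The first assertion below optimizes a parameter in the argument of \cite{LZ}.

\begin{prop}\label{prop:ode}
Let $\epsilon=0$.
\begin{enumerate}
\item[\emph{(i)}] Let $u_0\in\cP(\R^d)$ and $K_T=\KL(v_T\|u(T))<\infty$. Define $\varrho\geq1$ by $\frac d2(\varrho-1-\log\varrho)=K_T$. Then $v(t)$ has a limit $v_0^*\ll u_0$, and
\[
 W_2(v(t),v_0^*)\leq\sqrt{2d\varrho\,t},\qquad 0<t\leq T.
\]
Equality holds for $u_0=\delta_0$ and $v_T=G_{\varrho T}$.
\item[\emph{(ii)}] Let $d=1$, $u_0=\frac12(\delta_{-1}+\delta_1)$ and $0<b<1$. There is a positive density $v_T$ with Gaussian tails such that $\int v_T|\log v_T|^b\,dx<\infty$ and $W_2(v(t),v_0^*)/\sqrt t\to\infty$.
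\end{enumerate}
\end{prop}
\begin{proof}
See Section~\ref{sec:pf-ode}.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}
Spatial integrals are over $\R^d$, and matrices carry the Hilbert--Schmidt norm. The positive constants $c$ and $C$ may change from line to line.

\subsection{Heat-flow estimates and well-posedness}\label{sec:pf-heat}
Define
\[
 \Phi(x,t):=-\log\int e^{-|x-y|^2/(4t)}\,du_0(y)\geq0 .
\]
Then $u=(4\pi t)^{-d/2}e^{-\Phi}$ and $\nabla\Phi=-s$. We first collect some classical estimates.

\begin{lem}\label{lem:heat}
For every $u_0\in\cP(\R^d)$, $0<t<t'$, $x,x'\in\R^d$ and $0<\vartheta<1$,
\begin{gather}
 t|s(x,t)|^2\leq\Phi(x,t)\leq\log2+\frac{(|x|+R)^2}{4t},\label{eq:growth}\\
 \int|s|^2u\,dx\leq\frac d{2t},\qquad \int e^{\vartheta t|s|^2}u\,dx\leq(1-\vartheta)^{-d/2},\label{eq:score-int}\\
 \nabla s\succeq-\frac1{2t}I_d,\qquad \partial_t\Phi+\epsilon\Delta\Phi\leq\frac{\epsilon d}{2t}-|s|^2,\label{eq:LY}\\
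 \Phi(x',t')\leq\Phi(x,t)+\frac{|x'-x|^2}{4(t'-t)}.\label{eq:Phi-harnack}
\end{gather}
\end{lem}
\begin{proof}
Let $d\pi_{x,t}(y)=G_t(x-y)\,du_0(y)/u(x,t)$. The score is the mean of $(y-x)/(2t)$ under $\pi_{x,t}$. By Jensen's inequality,
\begin{equation}\label{eq:posterior}
 e^{t|s(x,t)|^2}\leq\int e^{|x-y|^2/(4t)}\,d\pi_{x,t}(y)=e^{\Phi(x,t)} .
\end{equation}
Restricting the integral that defines $\Phi$ to $\{|y|\leq R\}$ completes \eqref{eq:growth}. Applying Jensen's inequality to $|s|^2$ and $e^{\vartheta t|s|^2}$, and integrating against $u$, gives \eqref{eq:score-int}.

Differentiation gives $\nabla s=-I_d/(2t)+\operatorname{Cov}(\pi_{x,t})/(4t^2)$, and the heat equation gives
\[
 \partial_t\Phi+\epsilon\Delta\Phi=-(1+\epsilon)\dv s-|s|^2-\frac d{2t}.
\]
These two identities imply \eqref{eq:LY}. Finally, \eqref{eq:Phi-harnack} follows from
$|x'-y|^2/t'\leq|x-y|^2/t+|x'-x|^2/(t'-t)$.
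\end{proof}

We use the superposition principle \cite[Thm.~2.5]{trevisan} in the following form. Let $\kappa\geq0$, and let $\rho$ be a narrowly continuous curve of probability measures on a compact time interval. Suppose that $\partial_r\rho=\kappa\Delta\rho-\dv(b\rho)$ in distributions and that $\iint|b|\,d\rho(r)\,dr<\infty$. Then the equation $dZ_r=b(Z_r,r)\,dr+\sqrt{2\kappa}\,dB_r$ has a weak solution with marginals $\rho(r)$.

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
By scaling, assume that $T=3$. On each interval $[t_0,T]$ with $t_0>0$, the drift is smooth and has linear growth by \eqref{eq:growth}. This gives existence and uniqueness. Gronwall's lemma, applied in either time direction, also gives
\begin{equation}\label{eq:gronwall}
 |X_t|\leq C_{t_0}\Big(1+|X_{t'}|+\sup_{r\leq T}|B_r|\Big),\qquad t,t'\in[t_0,T].
\end{equation}
The heat flow solves \eqref{eq:FP} with terminal law $u(T)$. By \eqref{eq:score-int}, the superposition principle applies to it in reversed time. Uniqueness for \eqref{eq:SDE} then shows that $v=u$ when $v_T=u(T)$. In that case,
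\[
 \E\int_0^T|s(X_t,t)|\,dt\leq\int_0^T\sqrt{d/(2t)}\,dt<\infty .
\]
Hence $X_t$ converges almost surely, and the limit has law $\lim_{t\to0^+}u(t)=u_0$.

Let $\epsilon>0$. By It\^o's formula, $v$ is a distributional solution of a nondegenerate parabolic equation with smooth coefficients. It is therefore smooth. It has unit mass at each time, so it is positive by the strong maximum principle. Put $\rho=1/(2+2|x|)$ and $Q_\rho=\{|z-x|<\rho,\ |t-2|<\rho^2\}$. On $Q_\rho$ we have $\rho|s|\leq C$. The local $L^1$--$L^\infty$ estimate for parabolic equations in divergence form \cite[Ch.~VI]{lieberman}, applied after rescaling $Q_\rho$ to unit size, gives
\[
 v(x,2)\leq C\rho^{-d-2}\iint_{Q_\rho}v\leq C(1+|x|)^d .
\]
Together with \eqref{eq:growth}, this proves \eqref{eq:smoothing}.
\end{proof}

The next lemma justifies the calculations with bounded solutions.

\begin{lem}\label{lem:bounded}
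Let $\epsilon>0$ and let $g$ be a bounded solution. All derivatives of $s$ and $g$ grow at most polynomially in $x$, locally uniformly in $t\in(0,2)$. If $F$ is smooth and convex near the closure of the range of $g$, then for $0<t<t'<2$,
\begin{equation}\label{eq:diss}
 \int F(g(t'))u(t')\,dx-\int F(g(t))u(t)\,dx=\epsilon\int_t^{t'}\!\int F''(g)|\nabla g|^2u\,dx\,dr .
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{A multiscale Harnack inequality}\label{sec:pf-harnack}
In Sections~\ref{sec:pf-harnack}--\ref{sec:pf-grad}, the constants do not depend on $u_0$. The operator $\cA$ is the space--time generator of the forward diffusion
\begin{equation}\label{eq:Y}
 dY_r=(\epsilon-1)s(Y_r,r)\,dr+\sqrt{2\epsilon}\,dB_r .
\end{equation}
When $Y$ starts from a point at a positive time, $\sup_{r\leq1}|Y_r|$ has moments of all orders.

The useful feature of the following inequality is the factor $1/n$.

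\begin{lem}\label{lem:harnack}
Let $\epsilon>1$, let $n\geq2$ be an even integer, and set
\[
 \tau=2^{-n},\qquad L=1+4\epsilon,\qquad \Psi(x)=\Phi(x,\tau)-\Phi(x,L)\geq0 .
\]
Let $g$ be a bounded solution with $1\leq g\leq e^K$, and put $\ell=\log g$. Then, for all $x,x'\in\R^d$,
\begin{equation}\label{eq:harnack}
 \ell(x',\tau)-\ell(x,\tau)\leq\frac{C\mathcal N}n,\qquad
 \mathcal N:=K+n+\Psi(x)+\Psi(x')+\frac{|x-x'|^2}\tau ,
\end{equation}
where $C=C(d,\epsilon)$.
\end{lem}

\begin{proof}
Consider a process $dZ_r=\beta_r\,dr+\sqrt{2\epsilon}\,dB_r$. Since $\cA\ell=-\epsilon|\nabla\ell|^2$, It\^o's formula and \eqref{eq:LY} give, for $r_1<r_2$,
\begin{align}
 \E\,\ell(Z_{r_2},r_2)-\E\,\ell(Z_{r_1},r_1)
 &=\E\int_{r_1}^{r_2}\Big(\langle\beta_r-(\epsilon-1)s,\nabla\ell\rangle-\epsilon|\nabla\ell|^2\Big)dr,\label{eq:ito-l}\\
 \E\int_{r_1}^{r_2}\big(|s|^2+\langle\beta_r,s\rangle\big)\,dr
 &\leq\E\,\Phi(Z_{r_1},r_1)-\E\,\Phi(Z_{r_2},r_2)+\frac{\epsilon d}2\log\frac{r_2}{r_1}.\label{eq:ito-Phi}
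\end{align}
Here $s$ and $\nabla\ell$ are evaluated at $(Z_r,r)$.

On $[\tau,1]$, let $Y$ and $Y'$ start from $x$ and $x'$. We drive them by the same noise $\sqrt{2\epsilon}\,B$, with respective drifts
\[
 b_r=(\epsilon-1)s(Y_r,r),\qquad b'_r=(\epsilon-1)s(Y'_r,r)+2\epsilon\nabla\ell(Y'_r,r).
\]
The process $Y'$ is the Doob transform of \eqref{eq:Y} by $g$. Its law has density at most $e^K$ with respect to the law of \eqref{eq:Y} started from $x'$. Thus it does not explode and has moments of all orders. By Lemma~\ref{lem:bounded}, the stochastic integrals discarded in \eqref{eq:ito-l}--\eqref{eq:ito-Phi} are martingales for all the processes used below.

\medskip
\noindent\textbf{Step 1 (Total energy).}
By \eqref{eq:ito-l}, for $\tau\leq r\leq1$,
\begin{equation}\label{eq:l-mono}
 \E\,\ell(Y_r,r)\leq\ell(x,\tau),\qquad \E\,\ell(Y'_r,r)\geq\ell(x',\tau),\qquad
 \epsilon\,\E\int_\tau^1|\nabla\ell(Y'_r,r)|^2dr\leq K .
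\end{equation}
Let $S=\E\int_\tau^1|s(Y'_r,r)|^2dr<\infty$. Along $Y'$ we have
$|s|^2+\langle b',s\rangle\geq\frac\epsilon2|s|^2-2\epsilon|\nabla\ell|^2$. Hence \eqref{eq:ito-Phi} gives
\[
 \frac\epsilon2S\leq\Phi(x',\tau)-\E\,\Phi(Y'_1,1)+2K+Cn .
\]
Moreover, $\E|Y'_1-x'|^2\leq4(\epsilon-1)^2S+16\epsilon K+4\epsilon d$. Applying \eqref{eq:Phi-harnack} between the times $1$ and $L$, we obtain
\[
 \Phi(x',\tau)-\E\,\Phi(Y'_1,1)\leq\Psi(x')+\frac{\E|Y'_1-x'|^2}{16\epsilon}\leq\Psi(x')+\frac\epsilon4S+K+\frac d4 .
\]
The last two displays show that $S$ and $\Phi(x',\tau)-\E\,\Phi(Y'_1,1)$ are at most $C\mathcal N$. The same argument, without the term $\nabla\ell$, applies to $Y$.

Put $t_k=2^k\tau$ for $0\leq k\leq n$, and define
\[
 e_k=\E\int_{t_k}^{t_{k+1}}\big(|b_r|^2+|b'_r|^2\big)dr\quad(k<n),\qquad
 \delta_k=\frac{\E|Y_{t_k}-Y'_{t_k}|^2}{t_k},\qquad \varphi_k=\E\,\Phi(Y'_{t_k},t_k).
\]
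The noise cancels in $Y-Y'$, so $\delta_{k+1}\leq\frac34\delta_k+3e_k$. Since $\delta_0\leq\mathcal N$, we conclude that
\begin{equation}\label{eq:budget}
 \sum_{k<n}(e_k+\delta_k)\leq C\mathcal N,\qquad \varphi_0-\varphi_n\leq C\mathcal N .
\end{equation}

\medskip
\noindent\textbf{Step 2 (Joining the two paths at one scale).}
Fix an odd $k<n$. On $[t_k,t_{k+1}]$, set
\[
 Z_r=Y'_r+\Big(2-\frac r{t_k}\Big)(Y_{t_k}-Y'_{t_k}).
\]
This process goes from $Y_{t_k}$ to $Y'_{t_{k+1}}$. Its drift $\beta_r=b'_r-(Y_{t_k}-Y'_{t_k})/t_k$ satisfies
$\E\int_{t_k}^{t_{k+1}}|\beta_r|^2dr\leq2e_k+2\delta_k$. By \eqref{eq:Phi-harnack},
\[
 \E\,\Phi(Y_{t_k},t_k)\leq\varphi_{k-1}+\frac{\E|Y_{t_k}-Y'_{t_{k-1}}|^2}{4t_{k-1}}
 \leq\varphi_{k-1}+C(1+e_{k-1}+\delta_k).
\]
Using $|s|^2+\langle\beta,s\rangle\geq\frac12|s|^2-\frac12|\beta|^2$ in \eqref{eq:ito-Phi}, we deduce
\[
 \frac12\,\E\int_{t_k}^{t_{k+1}}|s(Z_r,r)|^2dr\leq\varphi_{k-1}-\varphi_{k+1}+C(1+e_{k-1}+e_k+\delta_k).
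\]
The integrand in \eqref{eq:ito-l} is at most $|\beta_r-(\epsilon-1)s|^2/(4\epsilon)$. Therefore \eqref{eq:l-mono} yields
\begin{align*}
 \ell(x',\tau)-\ell(x,\tau)&\leq\E\,\ell(Z_{t_{k+1}},t_{k+1})-\E\,\ell(Z_{t_k},t_k)\\
 &\leq\frac{(\epsilon-1)^2}\epsilon(\varphi_{k-1}-\varphi_{k+1})+C(1+e_{k-1}+e_k+\delta_k).
\end{align*}

\medskip
\noindent\textbf{Step 3 (Averaging over the scales).}
Average the last inequality over $k=1,3,\dots,n-1$. The differences $\varphi_{k-1}-\varphi_{k+1}$ add up to $\varphi_0-\varphi_n$, and \eqref{eq:budget} gives \eqref{eq:harnack}.
\end{proof}

\subsection{Weighted energy estimates}
Let $\epsilon>1$. We fix an exponent $q=q(\epsilon)$ such that
\begin{equation}\label{eq:q}
 q>2,\qquad (\epsilon-1)q^2<4\epsilon .
\end{equation}

\begin{lem}\label{lem:weighted}
Let $g\geq1$ be a bounded solution, $0<\tau\leq1$ and $\lambda>0$. Let $\zeta>0$ be a bounded smooth function on $\R^d$ with $|\nabla\zeta|\leq\lambda\zeta$ and $|\Delta\zeta|\leq\lambda^2\zeta$. Then, for $m\in\R\setminus[0,1]$,
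\begin{align}
 \int\zeta g(t)^mu(t)\,dx&\leq e^{C_m\lambda^2\tau}\int\zeta g(\tau)^mu(\tau)\,dx,&&0<t\leq\tau,\label{eq:w0}\\
 \int\zeta|\nabla g(t)|^qu(t)\,dx&\leq C\Big(\lambda^2+\frac1\tau\Big)^{q/2}e^{C\lambda^2\tau}\int\zeta g(\tau)^qu(\tau)\,dx,&&0<t\leq\tau/2 .\label{eq:w1}
\end{align}
Here $C$ depends only on $\epsilon$, and $C_m$ only on $\epsilon$ and $m$.
\end{lem}

\begin{proof}
For small $\eta>0$, the weight $\zeta\exp(-\eta\sqrt{1+|x|^2})$ satisfies the hypotheses with $2\lambda$ in place of $\lambda$. We may let $\eta\to0$ at the end, so we assume that $\zeta$ decays exponentially. Lemma~\ref{lem:bounded} then justifies all integrations by parts. Adding the identity $(\epsilon-1)\int\dv(u\zeta\nabla f)\,dx=0$ to the weak form of the heat equation gives
\begin{equation}\label{eq:w-id}
 \frac d{dt}\int\zeta fu\,dx=\int\big(\zeta\cA f+(1+\epsilon)\langle\nabla\zeta,\nabla f\rangle+f\Delta\zeta\big)u\,dx
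\end{equation}
for $f=g^m$ and for $f=|\nabla g|^q$. The latter function is of class $C^2$ because $q>2$.

\medskip
\noindent\textbf{Step 1 (Powers of $g$).}
For $f=g^m$ we have $\cA f=\epsilon m(m-1)g^{m-2}|\nabla g|^2$, with $m(m-1)>0$. By Young's inequality, the right-hand side of \eqref{eq:w-id} is at least $-C_m\lambda^2\int\zeta fu\,dx$. This proves \eqref{eq:w0}.

\medskip
\noindent\textbf{Step 2 (Bochner estimate).}
The field $\xi=\nabla g$ satisfies
\begin{equation}\label{eq:xi}
 \cA\xi=-(\epsilon-1)(\nabla s)\xi .
\end{equation}
The Hessian of $\xi\mapsto|\xi|^q$ is at least $q|\xi|^{q-2}I_d$. Consequently,
\begin{equation}\label{eq:xi-q}
 \cA|\xi|^q\geq q|\xi|^{q-2}\big(\epsilon|\nabla\xi|^2-(\epsilon-1)\langle(\nabla s)\xi,\xi\rangle\big).
\end{equation}
No useful pointwise upper bound on $\nabla s$ is available, so we treat the last term after integration. For a vector field $V$, write $\dv_uV=\dv V+\langle s,V\rangle=u^{-1}\dv(uV)$. Two integrations by parts give
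\begin{equation}\label{eq:bochner}
 \int\langle(\nabla s)V,V\rangle u\,dx+\int(\dv_uV)^2u\,dx
 =\int\sum_{i,j}\partial_iV_j\,\partial_jV_i\;u\,dx\leq\int|\nabla V|^2u\,dx .
\end{equation}
By approximation, this applies to the exponentially decaying $C^1$ field
\[
 V=\omega\xi,\qquad \omega=\zeta^{1/2}|\xi|^{q/2-1}.
\]
For this field, both $|\nabla V|$ and, where $\xi\neq0$, $|\xi||\nabla\omega|$ are bounded by
\begin{equation}\label{eq:DV}
 \frac q2\,\omega|\nabla\xi|+\frac\lambda2\,\omega|\xi| .
\end{equation}
Define the nonnegative functions of time
\[
 J=\int\zeta|\xi|^qu\,dx,\qquad D_1=\Big(\int\omega^2|\nabla\xi|^2u\,dx\Big)^{1/2},\qquad
 D_2=\Big(\int(\dv_uV)^2u\,dx\Big)^{1/2}.
\]
Inserting \eqref{eq:xi-q}--\eqref{eq:DV} into \eqref{eq:w-id}, we find
\[
 J'\geq q\epsilon D_1^2+q(\epsilon-1)\Big[D_2^2-\Big(\frac q2D_1+\frac\lambda2\sqrt J\Big)^2\Big]
 -(1+\epsilon)q\lambda D_1\sqrt J-\lambda^2J .
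\]
The total coefficient of $D_1^2$ is positive by \eqref{eq:q}. Young's inequality therefore gives
\begin{equation}\label{eq:J1}
 J'\geq c(D_1^2+D_2^2)-C\lambda^2J .
\end{equation}

\medskip
\noindent\textbf{Step 3 (Interpolation).}
Let $M=\sup_{0<t\leq\tau}\int\zeta g^qu\,dx$. The field $\omega V=\zeta|\xi|^{q-2}\xi$ is of class $C^1$, and its derivative vanishes where $\xi=0$. Integration by parts and \eqref{eq:DV} give
\[
 J=\int\langle\omega V,\nabla g\rangle u\,dx=-\int g\dv_u(\omega V)\,u\,dx
 \leq C\Big(\int g^2\omega^2u\,dx\Big)^{1/2}\big(D_1+D_2+\lambda\sqrt J\big).
\]
By H\"older's inequality, $\int g^2\omega^2u\,dx\leq M^{2/q}J^{1-2/q}$. Combining these bounds with \eqref{eq:J1}, we obtain constants $c_1,C_1>0$ such that
\[
 J'\geq\big(c_1(J/M)^{2/q}-C_1\lambda^2\big)J\qquad\text{on }(0,\tau].
\]
Fix $t\leq\tau/2$ and suppose that $c_1(J(t)/M)^{2/q}>2C_1\lambda^2$. Then $J$ increases on $[t,\tau]$, and the derivative of $(M/J)^{2/q}$ is at most $-c_1/q$ there. Hence $(M/J(t))^{2/q}\geq c_1\tau/(2q)$. Whether or not the supposition holds, it follows that $J(t)\leq C(\lambda^2+1/\tau)^{q/2}M$. We bound $M$ by \eqref{eq:w0} to obtain \eqref{eq:w1}.
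\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}\label{sec:pf-grad}

\begin{proof}[Proof of part (i)]
We may add a positive constant to $g$ and $M$ and let it tend to zero at the end. Thus we assume that $\inf g>0$. Put $f=|\nabla g|^2/g$. The map $(g,\xi)\mapsto|\xi|^2/g$ is convex, and \eqref{eq:xi} holds for every $\epsilon>0$. By \eqref{eq:LY},
\[
 \cA f\geq2(1-\epsilon)\frac{\langle(\nabla s)\nabla g,\nabla g\rangle}g\geq-\frac{1-\epsilon}tf .
\]
Let $Y$ solve \eqref{eq:Y} with $Y_t=x$. Then $r\mapsto r^{1-\epsilon}\,\E f(Y_r,r)$ is nondecreasing. The nonnegative function $g\log(M/g)$ satisfies $\cA(g\log(M/g))=-\epsilon f$. Hence
\[
 g(x,t)\log\frac M{g(x,t)}\geq\epsilon\int_t^1\E f(Y_r,r)\,dr\geq t^{1-\epsilon}(1-t^\epsilon)f(x,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Choose
\[
 n=2\lceil\sqrt K\,\rceil,\qquad \tau=2^{-n},\qquad \lambda=K^{1/4}\tau^{-1/2},\qquad
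 m_*=-\frac{(2-\theta)q}{q-2}<0 .
\]
Then $\lambda^2\tau=\sqrt K$ and $\lambda^2+1/\tau\leq e^{C\sqrt K}$. Write $\mathsf m=\int g^\theta u\,dx\geq1$, and let $\ell$, $L$ and $\Psi$ be as in Lemma~\ref{lem:harnack}.

\medskip
\noindent\textbf{Step 1 (A Lipschitz approximation at time $\tau$).}
The definition of $\Psi$ gives
\[
 \int e^\Psi u(\tau)\,dx=(L/\tau)^{d/2}\int u(L)\,dx\leq e^{CK}.
\]
By Markov's inequality, there is $a=a(d,\epsilon)$ such that the set $\Omega=\{\Psi\leq aK\}$ satisfies
\begin{equation}\label{eq:bad}
 \int_{\Omega^c}u(\tau)\,dx\leq e^{-(1+q+|m_*|)K}.
\end{equation}
In particular, $\Omega$ is nonempty. For $x,x'\in\Omega$, Lemma~\ref{lem:harnack} and the bound $0\leq\ell\leq K$ give
\[
 |\ell(x,\tau)-\ell(x',\tau)|\leq C\sqrt K+\min\Big\{K,\frac{C|x-x'|^2}{\tau\sqrt K}\Big\}
 \leq C_2\sqrt K+C_2\lambda|x-x'| .
\]
In the last step we bounded the minimum by the geometric mean. The function
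\[
 x\longmapsto\min\Big\{K,\ \inf_{x'\in\Omega}\big(\ell(x',\tau)+C_2\lambda|x-x'|\big)\Big\}
\]
is therefore $C_2\lambda$-Lipschitz on $\R^d$ and within $C_2\sqrt K$ of $\ell(\cdot,\tau)$ on $\Omega$. Mollifying it at the scale $1/\lambda$, we obtain a smooth $\psi:\R^d\to[0,K]$ with
\begin{equation}\label{eq:psi}
 |\nabla\psi|\leq C\lambda,\qquad|\Delta\psi|\leq C\lambda^2,\qquad
 \sup_\Omega|\ell(\cdot,\tau)-\psi|\leq C\sqrt K .
\end{equation}

\medskip
\noindent\textbf{Step 2 (Propagation to the singular time).}
For $m\in\{q,m_*\}$, let $\zeta_m=e^{(\theta-m)\psi}$. By \eqref{eq:psi}, these weights satisfy the hypotheses of Lemma~\ref{lem:weighted} with $C\lambda$ in place of $\lambda$. At time $\tau$,
\[
 \zeta_mg^m=e^{(m-\theta)(\ell-\psi)}g^\theta\leq e^{C\sqrt K}g^\theta\quad\text{on }\Omega,\qquad
 \zeta_mg^m\leq e^{(1+|m|)K}\quad\text{on }\R^d .
\]
With \eqref{eq:bad}, this gives $\int\zeta_mg(\tau)^mu(\tau)\,dx\leq e^{C\sqrt K}\mathsf m$. Lemma~\ref{lem:weighted} now shows that, at every time $t\leq\tau/2$,
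\[
 \int\zeta_q|\nabla g|^qu\,dx\leq e^{C\sqrt K}\mathsf m,\qquad
 \int\zeta_{m_*}g^{m_*}u\,dx\leq e^{C\sqrt K}\mathsf m .
\]
Since $m_*(1-2/q)=\theta-2$, the weights cancel in the product
\[
 \big(\zeta_q|\nabla g|^q\big)^{2/q}\big(\zeta_{m_*}g^{m_*}\big)^{1-2/q}=g^\theta|\nabla\log g|^2 .
\]
H\"older's inequality gives $\int g^\theta|\nabla\log g|^2u\,dx\leq e^{C\sqrt K}\mathsf m$ on $(0,\tau/2]$. This proves \eqref{eq:key} for $t\leq\tau/2$.

\medskip
\noindent\textbf{Step 3 (The remaining times).}
Apply \eqref{eq:diss} with $F(z)=-\log z$ if $\theta=0$, and with $F(z)=z\log z$ if $\theta=1$. In both cases,
\[
 \epsilon\int_0^1\!\int g^\theta|\nabla\log g|^2u\,dx\,dr\leq K\mathsf m .
\]
For $t>\tau/2$ we have $K/t\leq e^{C\sqrt K}$, and \eqref{eq:key} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
By scaling, we take $T=3$. The constants may now depend on $R$. Put $h=v/u$ and
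\[
 I_p(t)=\int|\nabla\log h|^pv\,dx=\int\frac{|\nabla h|^p}{h^{p-1}}\,u\,dx .
\]

\medskip
\noindent\textbf{Step 1 (The endpoint).}
Compare the law of the path $(X_t)_{0<t\leq2}$ with the law of the same path for the initialization $u(T)$. By the Markov property, the first has density $h(X_2,2)$ with respect to the second. This density is positive and finite by Proposition~\ref{prop:wp}(ii), so the two path laws are equivalent. Assertion (i) now follows from Proposition~\ref{prop:wp}(i).

\medskip
\noindent\textbf{Step 2 (Comparison with the forward heat flow).}
Set $v(0)=v_0^*$. Then $v$ is narrowly continuous on $[0,1]$. Since $v\nabla\log h=\nabla v-sv$, equation \eqref{eq:FP} can be written as the forward equation
\[
 \partial_tv=\Delta v-(1+\epsilon)\dv(v\nabla\log h).
\]
Suppose that $\int_0^tI_p(r)^{1/p}dr<\infty$ for some $t\leq1$. The superposition principle provides a process on $[0,t]$ with marginals $v$ such that
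\[
 Z_t=Z_0+\sqrt2\,B_t+(1+\epsilon)\int_0^t\nabla\log h(Z_r,r)\,dr .
\]
The variable $Z_0+\sqrt2B_t$ has law $G_t*v_0^*$. Minkowski's inequality gives
\begin{equation}\label{eq:coupling}
 W_p(v(t),G_t*v_0^*)\leq(1+\epsilon)\int_0^tI_p(r)^{1/p}\,dr .
\end{equation}
In particular,
\begin{equation}\label{eq:coupling2}
 W_2(v(t),G_t*v_0^*)^2\leq(1+\epsilon)^2\,t\int_0^tI_2(r)\,dr .
\end{equation}

\medskip
\noindent\textbf{Step 3 (Decomposition into bounded solutions).}
For integers $j\geq1$, let
\[
 A_j=\{x:\ j-1<C_0(1+|x|^2)\leq j\},\qquad m_j=\int_{A_j}v(x,2)\,dx,
\]
and discard the indices with $m_j=0$. Evolve the measure $\mathbf 1_{A_j}v(2)$ by \eqref{eq:SDE} from time $2$, and write the result as $h_ju$. By \eqref{eq:smoothing}, this measure is at most $e^ju(2)$. The evolution preserves order and maps $u(2)$ to $u(t)$. Hence, as in Proposition~\ref{prop:wp}, $h_j$ is a bounded solution with
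\[
 0<h_j\leq e^j,\qquad\int h_ju\,dx=m_j,\qquad h=\sum_jh_j\quad\text{on }\R^d\times(0,2).
\]
The partial sums are solutions dominated by $h$, so interior estimates show that the series converges locally in $C^1$. By H\"older's inequality,
\begin{equation}\label{eq:subadd}
 \frac{|\nabla h|^p}{h^{p-1}}\leq\sum_j\frac{|\nabla h_j|^p}{h_j^{p-1}} .
\end{equation}
On $A_j$ we have $\sqrt j\leq C(1+|x|)$. Thus \eqref{eq:gronwall} gives, for every $a>0$,
\begin{equation}\label{eq:mj}
 \sum_jj^{p/2}m_j\leq CM_p,\qquad \sum_je^{a\sqrt j}m_j\leq C_a\int e^{C_a|y|}\,dv_T(y).
\end{equation}
Finally, we have $z(\log(e^j/z))^{p/2}\leq(2j)^{p/2}z+Ce^{-j/2}$ for $0<z\leq e^j$, as one sees by separating the cases $z\geq e^{-j}$ and $z<e^{-j}$. Therefore, at every time,
\begin{equation}\label{eq:logmom}
 \int h_j\Big(\log\frac{e^j}{h_j}\Big)^{p/2}u\,dx\leq(2j)^{p/2}m_j+Ce^{-j/2}.
\end{equation}

\medskip
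\noindent\textbf{Step 4 (Finite dissipation).}
Apply \eqref{eq:diss} to $g=h_j+\kappa$ and $F(z)=z\log(z/(e^j+\kappa))$, which is nonpositive on the range of $g$. Letting $\kappa\to0^+$, we obtain
\[
 \epsilon\int_t^1\!\int\frac{|\nabla h_j|^2}{h_j}\,u\,dx\,dr\leq\int h_j(t)\log\frac{e^j}{h_j(t)}\,u(t)\,dx .
\]
By \eqref{eq:subadd}--\eqref{eq:logmom}, it follows that $\int_0^1I_2\,dr\leq CM_2$. If $M_2<\infty$, then $\int_0^tI_2\,dr\to0$ as $t\to0^+$. Since $W_2(G_t*v_0^*,v_0^*)\leq\sqrt{2dt}$, estimate \eqref{eq:coupling2} proves (ii) on $(0,1]$.

\medskip
\noindent\textbf{Step 5 (The remainder for $\epsilon\leq1$).}
Apply \eqref{eq:hamilton} to each $h_j$ with $M=e^j$. By \eqref{eq:subadd}--\eqref{eq:logmom},
\begin{equation}\label{eq:I-small}
 I_p(t)\leq CM_p\,t^{p(\epsilon-1)/2},\qquad0<t\leq1/2 .
\end{equation}
Inserting this into \eqref{eq:coupling} proves (iii) on $(0,1/2]$.

\medskip
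\noindent\textbf{Step 6 (The remainder for $\epsilon>1$).}
For $k\geq j$, the function $g_{jk}=1+e^kh_j$ is a bounded solution with $1\leq g_{jk}\leq e^{3k}$. We use $g_{jj}$ on the set $\{h_j\geq e^{-j}\}$, where $g_{jj}\leq2e^jh_j$. We use $g_{jk}$ on the set $\{e^{-k-1}\leq h_j<e^{-k}\}$, where $g_{jk}\leq2$. This gives the pointwise bound
\[
 \frac{|\nabla h_j|^2}{h_j}\leq2e^{-j}g_{jj}|\nabla\log g_{jj}|^2+4\sum_{k\geq j}e^{1-k}|\nabla\log g_{jk}|^2 .
\]
Apply \eqref{eq:key} with $\theta=1$ to the first term and with $\theta=0$ to the others. For $0<t\leq1$,
\[
 \frac1t\int_0^t\!\int\frac{|\nabla h_j|^2}{h_j}\,u\,dx\,dr
 \leq2e^{C\sqrt j}(e^{-j}+m_j)+4\sum_{k\geq j}e^{1-k+C\sqrt k}
 \leq2e^{C\sqrt j}m_j+Ce^{-j/2}.
\]
Summing over $j$ and using \eqref{eq:subadd}--\eqref{eq:mj}, we arrive at
\begin{equation}\label{eq:I-large}
 \int_0^tI_2(r)\,dr\leq Ct\int e^{C|y|}\,dv_T(y),\qquad0<t\leq1 .
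\end{equation}
With \eqref{eq:coupling2}, this proves (iv) on $(0,1]$.

For $1/2\leq t\leq T$, estimate \eqref{eq:gronwall} gives $W_p(v(t),v(1/2))\leq CM_p^{1/p}$, while $W_p(G_t*v_0^*,G_{1/2}*v_0^*)\leq C$. The bounds in (ii)--(iv) thus extend to $(0,T]$ after increasing $C$.\qed

\begin{proof}[Proof of Remark~\ref{rem:KL}]
For an adapted drift $\beta$, the law of $B+\int_0^\cdot\beta_r\,dr$ on $[0,t]$ has relative entropy at most $\frac12\E\int_0^t|\beta_r|^2dr$ with respect to Wiener measure \cite[Prop.~1]{lehec}. Apply this to the process of Step~2, conditionally on $Z_0$, and pass to the marginals at time $t$. The result is
\[
 \KL(v(t)\|G_t*v_0^*)\leq\frac{(1+\epsilon)^2}4\int_0^tI_2(r)\,dr .
\]
The claim follows from \eqref{eq:I-small} and \eqref{eq:I-large}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rect}}\label{sec:pf-rect}
The measure $\mu=v_0^*$ is absolutely continuous with respect to $u_0$. It is therefore rectifiable with the same sets $E_i$. By \eqref{eq:profile}, it suffices to prove that
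\begin{equation}\label{eq:rect-heat}
 \frac{W_2(G_t*\mu,\mu)^2}{2t}\longrightarrow\Gamma:=\int(d-k)\,d\mu .
\end{equation}
Put $\sigma=\sqrt{2t}$ and let $\gamma$ be the standard Gaussian measure. Then $G_t*\mu$ is the law of $x+\sigma z$ under $d\mu(x)\,d\gamma(z)$. For $x\in E_i$, let $T_x$ be the tangent space of the corresponding submanifold, and let $P_x$ be the orthogonal projection onto $T_x^\perp$. Thus $\int|P_xz|^2d\gamma(z)=d-k(x)$.

\medskip
\noindent\textbf{Step 1 (Upper bound).}
By the Lebesgue--Besicovitch differentiation theorem, $\mu$-almost every $x\in E_i$ has two properties. It is a $\mu$-density point of $E_i$, and it is a Lebesgue point of the density of $\mu|_{E_i}$ on the submanifold, with value $\vartheta(x)\in(0,\infty)$. At such a point, the measures $\mu_{x,\sigma}(A)=\sigma^{-k_i}\mu(x+\sigma A)$ converge vaguely to $\vartheta(x)\mathcal H^{k_i}|_{T_x}$. Moreover, the ball of radius $r$ about $x$ has mass at most $C_xr^{k_i}$ for every $r>0$. Gaussian integrals therefore converge, and the score $s_\mu$ of $\mu$ satisfies
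\[
 \sigma s_\mu(x+\sigma z,t)=\frac{\int(w-z)e^{-|w-z|^2/2}\,d\mu_{x,\sigma}(w)}{\int e^{-|w-z|^2/2}\,d\mu_{x,\sigma}(w)}\longrightarrow-P_xz .
\]
The squared norms of these vectors are uniformly integrable under $\mu\otimes\gamma$ by \eqref{eq:score-int}. Hence $2t\int|s_\mu|^2\,d(G_t*\mu)\to\Gamma$. Apply Proposition~\ref{prop:wp}(i) with data $\mu$ and $\epsilon=0$. The resulting coupling gives
\[
 W_2(G_t*\mu,\mu)\leq\int_0^t\Big(\int|s_\mu(\cdot,r)|^2\,d(G_r*\mu)\Big)^{1/2}dr=\sqrt{2\Gamma t}+o(\sqrt t).
\]

\medskip
\noindent\textbf{Step 2 (Lower bound).}
Fix $N,\eta>0$. Choose a finite union $F$ of compact sets $F_i\subset E_i$ with $\mu(F^c)\leq\eta$. The sets $F_i$ are at positive distance from one another and lie in $C^1$ submanifolds. Hence
\[
 \liminf_{\sigma\to0^+}\frac{\dist(x+\sigma z,F)}\sigma\geq|P_xz|,\qquad x\in F,\quad z\in\R^d .
\]
The function $f=\min\{\dist(\cdot,F),N\sigma\}$ is $1$-Lipschitz, so
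$W_2(G_t*\mu,\mu)\geq\|f\|_{L^2(G_t*\mu)}-\|f\|_{L^2(\mu)}$. The last norm is at most $N\sigma\sqrt\eta$. By Fatou's lemma,
\[
 \liminf_{t\to0^+}\frac{W_2(G_t*\mu,\mu)}\sigma\geq
 \Big(\int_F\int\min\{|P_xz|,N\}^2\,d\gamma(z)\,d\mu(x)\Big)^{1/2}-N\sqrt\eta .
\]
Letting $\eta\to0$ and then $N\to\infty$ gives the lower bound $\sqrt\Gamma$. This proves \eqref{eq:rect-heat}.\qed

\subsection{Proof of Proposition~\ref{prop:ode}}\label{sec:pf-ode}
In both parts $v_T\ll u(T)$. By Proposition~\ref{prop:wp}(i), the limit $X_0$ exists almost surely and its law satisfies $v_0^*\ll u_0$.

\medskip
\noindent\textbf{Step 1 (The best constant).}
The laws $v$ and $u$ are transported by the same flow, so $\KL(v(t)\|u(t))\leq K_T$. The variational inequality for the entropy and \eqref{eq:score-int} give
\[
 \vartheta t\int|s|^2\,dv(t)\leq K_T-\frac d2\log(1-\vartheta),\qquad0<\vartheta<1 .
\]
Choose $\vartheta=1-1/\varrho$, or let $\vartheta\to0$ if $\varrho=1$. Then $\int|s|^2dv(t)\leq d\varrho/(2t)$, and
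\[
 \big(\E|X_t-X_0|^2\big)^{1/2}\leq\int_0^t\sqrt{\frac{d\varrho}{2r}}\,dr=\sqrt{2d\varrho t}.
\]
For $u_0=\delta_0$ and $v_T=G_{\varrho T}$, we have $K_T=\frac d2(\varrho-1-\log\varrho)$ and $v(t)=G_{\varrho t}$, so equality holds.

\medskip
\noindent\textbf{Step 2 (Failure of the rate).}
Fix $a\in(b,1)$. Let $v_T$ be proportional to $|x|^{-1}(\log(1/|x|))^{-1-a}$ for $0<|x|<1/2$, and to $e^{-x^2}$ elsewhere. Then $\int v_T|\log v_T|^b\,dx<\infty$. The flow map is odd and increasing, so the preimage of $[-\frac12,\frac12]$ at time $t$ is an interval $[-r_t,r_t]$. Since the flow transports $u(T)$ to $u(t)$,
\[
 \frac{2r_t}{\sqrt{4\pi T}}\geq\int_{-r_t}^{r_t}u(x,T)\,dx=\int_{-1/2}^{1/2}u(x,t)\,dx\geq\frac{e^{-1/(4t)}}{2\sqrt{4\pi t}} .
\]
Thus $r_t\geq\frac14e^{-1/(4t)}$, and $v(t)([-\frac12,\frac12])=v_T([-r_t,r_t])\geq ct^a$ for small $t$. The limit is supported on $\{-1,1\}$. Hence $W_2(v(t),v_0^*)^2\geq ct^a/4$, with $a<1$.\qed

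\section{Conclusions and perspectives}\label{sec:concl}
For every data measure and every positive noise parameter, the generated law is asymptotically the heat flow of its endpoint. The term of order $\sqrt t$ in \eqref{eq:LZ} is thus a property of the limiting measure alone, and for rectifiable data it measures the codimension. The remaining effect of the initialization has order $t^{(1+\min\{\epsilon,1\})/2}$.

Some questions are left open. For $\epsilon>1$, we have proved the linear remainder in $W_2$ under an exponential moment condition. We do not know the weakest sufficient moment condition, or the best remainder in $W_p$ for large $p$. Unlike $C_T$, the constants in the remainder are not explicit, and we have not tracked their dependence on $d$ and $\epsilon$. It would also be useful to know which score errors and time discretizations preserve the Gaussian profile.

\appendix
\section{Growth estimates and localization}\label{app}

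\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Fix a compact time interval in $(0,2)$. The constants in this proof may depend on it and on $u_0$.

\medskip
\noindent\textbf{Step 1 (Growth of the derivatives).}
By \eqref{eq:posterior} and Markov's inequality, $\pi_{x,t}\{y:|x-y|^2>4t(\Phi+z)\}\leq e^{-z}$ for $z\geq0$. With \eqref{eq:growth}, this gives
\[
 \int|x-y|^k\,d\pi_{x,t}(y)\leq C_k(1+|x|)^k,\qquad k\geq1 .
\]
For a multi-index $\alpha$, the quotient $\partial_x^\alpha u/u$ is the $\pi_{x,t}$-mean of a polynomial of degree $|\alpha|$ in $x-y$. Hence $|\partial_x^\alpha s|\leq C_\alpha(1+|x|)^{1+|\alpha|}$. Since $\partial_ts=\Delta s+2(\nabla s)s$, each time derivative counts as two space derivatives in this bound.

Rescale \eqref{eq:A} on a parabolic cylinder of radius $c(1+|x|)^{-1}$ centered at $(x,t)$. The rescaled drift and all its derivatives are bounded independently of $x$. Interior Schauder estimates \cite[Ch.~IV]{lieberman} give
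\[
 |\partial_t^i\partial_x^\alpha g(x,t)|\leq C_{i,\alpha}\|g\|_\infty(1+|x|)^{2i+|\alpha|}.
\]

\medskip
\noindent\textbf{Step 2 (Dissipation identity).}
Let $\chi\in C_c^\infty(\R^d)$ be nonnegative, radially nonincreasing and equal to one on the unit ball. Put $\chi_N=\chi(\cdot/N)$ for $N\geq1$. Identity \eqref{eq:w-id} holds for every $\epsilon>0$ with $\zeta=\chi_N$ and $f=F(g)$. After one more integration by parts, it reads
\[
 \frac d{dt}\int\chi_NF(g)u\,dx=\epsilon\int\chi_NF''(g)|\nabla g|^2u\,dx
 -\int F(g)\big(\epsilon\Delta\chi_N+(1+\epsilon)\langle s,\nabla\chi_N\rangle\big)u\,dx .
\]
The function $F(g)$ is bounded and $s$ has linear growth. The last integral is therefore at most $C\int_{|x|\geq N}u\,dx$ in absolute value. Integrate in time and let $N\to\infty$. Monotone convergence in the first term on the right gives \eqref{eq:diss}.
\end{proof}

\end{document}
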